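# A Sharp Threshold for Spurious Local Minima in Total Least Squares Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total least squares (TLS) phase retrieval corrects the sensing vectors as well as the measurements, with a weight ratio $\lambda$ between the two corrections. We ask whether this freedom creates spurious local minima, and answer the question for $M$ error-free Gaussian measurements of an $N$-dimensional signal. For complex data it never does, provided $M\ge C(\lambda)N$. For real data there is a sharp threshold $\lambda_*\in(0,3/4]$. Below it, $M\ge C(\lambda)N$ again ensures that the signal is the only local minimizer up to sign. Above it, spurious local minimizers exist with probability tending to one, from linear up to nearly quadratic sample sizes. There are exponentially many of them at every large fixed oversampling ratio. The threshold is determined by two explicit Gaussian integrals.

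**Index Terms.** Phase retrieval, total least squares, optimization landscape, spurious local minima, phase transition.

## I. Introduction

Phase retrieval asks for a signal $x^\#\in\mathbb F^N$, with $\mathbb F=\mathbb R$ or $\mathbb C$, given sensing vectors $a_m\in\mathbb F^N$ and intensities
$$y_m=|a_m^*x^\#|^2,\qquad m=1,\dots,M .$$
To allow for imperfect calibration, Gupta and Dokmanić [1] brought the total least squares (TLS) principle [2], [3] to this problem. Once the corrections are minimized out, their objective is
$$\mathcal J(x)=\frac1M\sum_{m=1}^M\ \min_{\hat a\in\mathbb F^N}\Big\{\|a_m-\hat a\|^2+\lambda\big(y_m-|\hat a^*x|^2\big)^2\Big\},\tag{TLS}$$
where $\lambda=\lambda_y/\lambda_a$ in their notation. Their algorithm is gradient descent on $\mathcal J$. As $\lambda\to0$, the function $\mathcal J/\lambda$ tends to the usual least squares (LS) objective.

In [1] the ratio $\lambda$ is a statistical parameter. Its maximum likelihood value is the variance of the sensing vector errors divided by that of the measurement errors. We ask whether it also has a geometric cost. *How cheap can the sensing vector corrections be made before a wrong signal becomes locally optimal?*

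We use error-free data, so that any spurious minimizer is due to the objective alone. The $a_m$ are independent standard Gaussian vectors with $\mathbb E\,a_ma_m^*=I_N$. We fix $\|x^\#\|=1$; for other norms, replace $\lambda$ by $\lambda\|x^\#\|^4$.

### A. Related work

Sun, Qu and Wright proved that the LS objective has no spurious local minimizers when $M\gtrsim N\log^3N$ [4]. Cai, Huang, Li and Wang reduced this to $N\log N$ [5], and designed smoothed and reweighted losses for which $M\gtrsim N$ suffices [6]. For smooth losses, such results can often be obtained by transferring the landscape of the expected objective to the sample [7].

Less is known for nonsmooth objectives, and $\mathcal J$ is one of them. Waldspurger studied the stagnation points of alternating projections for the amplitude loss [8]. McRae proved landscape guarantees for that loss after overparametrization [9].

The closest negative result is due to Wang, Díaz and Jiang [10]. For the real $\ell_1$ intensity loss, with $N\ge4$ fixed and $M\to\infty$, they find spurious minimizers near the saddles of the expected objective with limiting probability at least $0.136$. They also bound the expected number of these minimizers from below, and leave growing dimension open. Their minimizers lie on convex kinks, whereas ours lie between concave kinks. For smooth losses with $M$ proportional to $N$, Maillard, Bonnaire and Biroli derive upper bounds on the expected number of minimizers [11].

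We know of no earlier landscape result for (TLS). In contrast to [10] and [11], we obtain a lower bound on the actual number of minimizers, in growing dimension and with probability tending to one. It is matched by a recovery guarantee at every smaller weight ratio.

Our proofs borrow four ideas. The single-crossing arguments are of variation-diminishing type [12]. Penalizing the distance to a near-minimizer is Ekeland's device [13]. Optimality under single reassignments is known to separate clusters in Hartigan's method [14]. Perturbing the disorder to produce many near-minimizers comes from spin glass theory [15].

### B. Contributions and paper organization

We show that real TLS phase retrieval has exactly one critical weight ratio $\lambda_*$, and that complex TLS phase retrieval has none. Section II identifies a curvature $\Gamma$ that governs the landscape and states the result as Theorem 1. Section III shows that the sign of $\Gamma$ produces a single threshold. Section IV rules out spurious minimizers when $\Gamma<0$, and Section V constructs and counts them when $\Gamma>0$. Section VI lists what remains open.

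## II. Geometry of the TLS objective

In this section we locate the kinks of $\mathcal J$ and measure how much curvature they carry.

Let $A$ have rows $a_m^*$. We write $\langle f\rangle=\frac1M\sum_mf_m$ and drop the index $m$ inside averages. For $x\ne0$ we put
$$x=\sqrt\rho\,u,\quad\|u\|=1,\quad z_m=a_m^*u,\quad g_m=a_m^*x^\#,\quad \alpha=2\lambda\rho^2,\quad\beta=2\lambda\rho .$$
Thus $y=|g|^2$. Finally, $\operatorname{ph}(z)=z/|z|$ and $\operatorname{ph}(0)=1$.

### A. Corrections and kinks

As observed in [1], an optimal correction is parallel to $x$ and is found from a cubic equation. With $w=\hat a^*u$,
$$\mathcal J(x)=\langle\ell(z)\rangle,\qquad \ell(z)=\min_{w\in\mathbb F}\ |z-w|^2+\lambda(y-\rho|w|^2)^2.\tag{1}$$

**Lemma 1.** *For $z\neq0$ the unique minimizer in (1) is $w=W\operatorname{ph}(z)$, where $W$ is the positive root of*
$$\alpha W^3+(1-\beta y)W=|z|.\tag{2}$$
*For $z=0$ a minimizer is $w=W=j$, where $j:=\sqrt{(\beta y-1)_+/\alpha}$. The number $W$ lies between $|z|$ and $\sqrt{y/\rho}$, and $\ell(z)-|z|^2$ is concave. Put*
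$$k=1+\alpha W^2-\beta y\ge0,\qquad D=k+2\alpha W^2 .$$
*For $z\ne0$ we have $k=|z|/W$, $\partial W/\partial|z|=1/D$ and $\partial W/\partial y=\beta W/D$.*

*Proof.* An optimal $w$ has the phase of $z$, and (2) is the stationarity condition for its modulus. Writing (2) as $|z|-W=\beta W(\rho W^2-y)$ locates $W$. The function $\ell(z)-|z|^2$ is a minimum of affine functions. The derivatives follow by differentiating (2). ∎

In the real case $\ell'=2(z-w)$, so $\ell$ has a concave kink at $z=0$ exactly when $\beta y>1$. In the picture of [1, Fig. 1], the data point then lies on the axis of the parabola and has two nearest points on it.

### B. Curvature orthogonal to the signal

If $u\perp x^\#$, then $z$ and $g$ are independent standard Gaussians. For this law let $L(\rho)=\mathbb E\,\ell(z)$, write $g=\operatorname{ph}(z)(g_\parallel+\mathrm ig_\perp)$, and define
$$R=\rho L'(\rho)=\mathbb E\big[|z|W-W^2\big]=\beta\,\mathbb E\big[W^2(\rho W^2-y)\big],\tag{3}$$
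$$\Gamma=\mathbb E\big[|z|W\big]-\mathbb E\big[g_\parallel^2/D+g_\perp^2/k\big].\tag{4}$$

Integration by parts in $|z|$ shows that $\mathbb E[\,|z|W\mid y]$ equals $\sqrt{2/\pi}\,j+\mathbb E[1/D\mid y]$ in the real case. In the complex case it equals $\frac12\mathbb E[1/D+1/k\mid y]$. Hence
$$\Gamma=\begin{cases}-\operatorname{Cov}(y,|z|W), & \mathbb F=\mathbb C,\\[2pt] -\operatorname{Cov}(y,|z|W)+\sqrt{2/\pi}\ \mathbb E[yj], &\mathbb F=\mathbb R.\end{cases}\tag{5}$$
The covariance is positive because $W$ increases with $y$. So $\Gamma<0$ always holds in the complex case.

At a zero of $R$, the expected objective has a critical point whose curvature towards $x^\#$ is $-2\operatorname{Cov}(y,|z|W)<0$. In the real case part of this curvature is concentrated on the kinks, and $2\Gamma$ is what remains between them. For $\mathbb F=\mathbb R$ we define
$$\lambda_*=\inf\{\lambda>0:\ R=0\text{ and }\Gamma\ge0\text{ for some }\rho>0\}.\tag{6}$$

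### C. Main result

**Theorem 1.** *We have $0<\lambda_*\le3/4$. For each fixed $\lambda>0$ there are constants $C,c>0$ with the following properties.*

1. *Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ and $\lambda<\lambda_*$. If $M\ge CN$, then with probability at least $1-C/M$ the only local minimizers of $\mathcal J$ are the unimodular multiples of $x^\#$.*

2. *Let $\mathbb F=\mathbb R$, $\lambda>\lambda_*$ and $CN\le M\le N^2/\log^5N$. With probability tending to one as $N\to\infty$, uniformly in $M$, the function $\mathcal J$ has at least*
$$\exp\!\Big(\frac{c\,N^2}{M\log^2(M/N)}\Big)$$
*local minimizers $x$ with $\mathcal J(x)\ge c$ and $|x^{\mathsf T}x^\#|\le (N/M)\|x\|$. No two of them have the same sign vector $\operatorname{sign}(Ax)$.*

A coarse quadrature, which is neither certified nor used below, suggests $\lambda_*\approx0.13$.

For real data, the maximum likelihood ratio of [1] is one third of the measurement SNR divided by the sensing vector SNR. It therefore exceeds $\lambda_*$ once the measurement SNR is higher by $3.6$ dB. This is the regime for which TLS is intended.

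We will repeatedly use the following uniform law of large numbers, proved in Appendix A.

**Lemma 2.** *Let $I\subset(0,\infty)$ be a compact interval. Let $\mathcal O\subset\mathbb F^2$ be the complement of $\{z=0\}$ and of finitely many sets $\{|g|=\mathrm{const}\}$. Suppose $f(z,g,\rho)$ is Borel, continuous on $\mathcal O\times I$, and bounded by a multiple of $1+|z|^2+|g|^2$. For each $\varepsilon>0$ there are $C,c>0$ such that, if $M\ge CN$, then with probability at least $1-C\exp(-cM)$,*
$$\big|\langle f(a^*u,g,\rho)\rangle-\mathbb Ef(a^*u,g,\rho)\big|\le\varepsilon\qquad\text{for all unit }u\text{ and }\rho\in I.$$
*The expectation is a continuous function of $\rho$ and $q=(x^\#)^*u$.*

## III. The critical weight ratio

Definition (6) does not by itself prevent the landscape from changing type several times. In this section we show that it changes once.

We take $\mathbb F=\mathbb R$ and treat $\alpha,\beta$ as free parameters, so that $\rho=\alpha/\beta$ and $\lambda=\beta^2/(2\alpha)$. Put $Z=\sqrt\alpha|z|$, $Y=\beta y$ and $\Omega=\sqrt\alpha W$. Then
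$$\Omega^3+(1-Y)\Omega=Z,\qquad k=Z/\Omega,\qquad D=3\Omega^2+1-Y,\qquad \partial_Y\Omega=\Omega/D\le\tfrac13Z^{-1/3}.\tag{7}$$
The last bound is the AM–GM inequality, and it justifies the differentiations below.

The parameters now enter only through the laws of $Z$ and $Y$. Up to powers of $\alpha$ and $\beta$, the terms of $R$ and $\Gamma$ are Laplace transforms in $(1/\alpha,1/\beta)$, so both functions are real analytic. From the density of $Y$, for any $Y_0$ and any $f$ not depending on $\beta$,
$$\mathbb Ef(Y)=0\quad\Longrightarrow\quad\beta\,\partial_\beta\mathbb Ef(Y)=\frac1{2\beta}\mathbb E[(Y-Y_0)f(Y)].\tag{8}$$

**Lemma 3.**

(a) *$R<0$ for $\rho<1/3$, and $R>0$ when $\rho$ exceeds an absolute constant.*

(b) *If $R=0$, then $\partial_\beta R<0$.*

(c) *If $\Gamma=0$, then $\partial_\beta\Gamma>0$.*

(d) *If $\Gamma=0$ and $\rho\ge1/3$, then the derivative of $\Gamma$ in $\rho$ at fixed $\lambda$ is positive.*

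*Proof.* (a) By (7), $Z^2-Y=(k-1)(1+\Omega^2+Z\Omega)$. Therefore
$$Z\Omega-\Omega^2=(Z^2-Y)\frac{\Omega^2}{1+\Omega^2+Z\Omega}\le(Z^2-Y)\frac{Z^2}{1+2Z^2},$$
because the first fraction increases with $\Omega$, and $\Omega\le Z$ exactly when $Z^2\ge Y$. Taking expectations,
$$\alpha R\le\mathbb E\frac{(Z^2-\beta)Z^2}{1+2Z^2}\le\frac{\mathbb E[(Z^2-\beta)Z^2]}{1+2\beta}=\frac{\alpha(3\alpha-\beta)}{1+2\beta}.$$
This proves the first claim.

Now suppose $R\le0$ and $\rho\ge1$, and let $\omega=\sqrt\rho\,W\ge\min(|z|,|g|)$. The two forms of (3) give $\sqrt\rho\,\mathbb E[|z|\omega]\le\mathbb E\omega^2$ and $\mathbb E\omega^4\le\mathbb E[y\omega^2]$. By Cauchy–Schwarz,
$$\sqrt\rho\ \mathbb E\min(|z|,|g|)^2\le(\mathbb Ey^2)^{1/2},\tag{9}$$
which bounds $\rho$.

(b) We have $\alpha R=\mathbb E\,r(Y)$ with $r(Y)=\mathbb E_Z[\Omega^2(k-1)]$. Since $D=3k+2Y-2$,
$$r'(Y)=\mathbb E_Z\Big[\Omega^2\,\frac{k-2}D\Big]=\mathbb E_Z\Big[\Omega^2\Big(\frac13-\frac{2Y+4}{3D}\Big)\Big].$$
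At a zero of $r$, the $\Omega^2$-weighted mean of $k$ is $1$, so that of $D$ is $1+2Y$. Jensen's inequality gives $r'(Y)\le-\mathbb E_Z\Omega^2/(1+2Y)<0$. Thus $r$ has at most one zero $Y_0$, where it passes from positive to negative. If $R=0$ this zero exists, and (8) applies.

(c) Let $\tilde{\mathbb E}$ average over $Z$ with the density $(Z/\alpha)\exp(-Z^2/2\alpha)$. By (5) and the identity $\mathbb E[(y-1)f(Y)]=2\mathbb E[Yf'(Y)]$,
$$\sqrt{\frac{\pi\alpha}2}\,\Gamma=\mathbb E\,\mu(Y),\qquad\mu(Y)=\Big(\sqrt{Y-1}+\frac Y{\sqrt{Y-1}}\Big)1_{Y>1}-2Y\,\tilde{\mathbb E}\frac\Omega D.\tag{10}$$
Clearly $\mu<0$ for $0<Y<1$. For $Y>1$ we have $D\ge2\Omega^2$ and $\Omega^2\ge Y-1$, so $\mu\ge\sqrt{Y-1}>0$. Apply (8) with $Y_0=1$.

(d) At fixed $\lambda$ we have $\rho\partial_\rho=\beta\partial_\beta+2\alpha\partial_\alpha$. By (8) it suffices to prove that
$$Q(Y):=\frac{Y-1}{2\beta}\mu+2\alpha\,\partial_\alpha\mu=\frac{Y-1}{2\beta}\mu-2Y\,\tilde{\mathbb E}\frac{Z(1-Y-3\Omega^2)}{D^3}$$
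is positive for $Y\ne1$. For $Y>1$ both terms are positive.

For $Y<1$ put $s=1-Y$. Integrating $\tilde{\mathbb E}[\Omega/D]$ by parts and using $dZ=D\,d\Omega$ gives
$$Q(Y)=\frac{2Y}\alpha\int_0^\infty\frac{\exp(-Z^2/2\alpha)}{D^2}\,(s-3\Omega^2)\Big(\frac{\rho s}2-Z^2\Big)d\Omega .$$
The coefficient of $\rho s/2$ in this integral is $\tilde{\mathbb E}[\Omega/D]>0$, so we may decrease $\rho s/2$ to $s^3/6$. After substituting $\Omega=\tau\sqrt{s/3}$, what remains is a positive multiple of
$$\int_0^\infty\varpi(\tau)\,(1-\tau^2)\big(1-2\tau^2(1+\tau^2/3)^2\big)\,d\tau ,$$
with $\varpi$ positive and decreasing.

The integrand is positive for $\tau>1$. On $[0,1]$ it is at least $\varpi(\tau)(1-\tau^2)(1-4\tau^2)$, which is at least $\varpi(\frac12)(1-\tau^2)(1-4\tau^2)$. The last function has integral $\frac2{15}\varpi(\frac12)>0$. ∎

**Proposition 1.** *We have $0<\lambda_*\le3/4$. If $\lambda<\lambda_*$, then $\Gamma<0$ at every critical point of $L$. If $\lambda>\lambda_*$, then $L$ has a strict local minimizer $\rho_0$ at which $\Gamma>0$.*

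*Proof.* The bounds are proved in Appendix B. The second claim is the definition (6).

Let $\lambda>\lambda_*$. Choose $(\alpha_0,\beta_0)$ with $R=0$, $\Gamma\ge0$ and ratio $\lambda_0<\lambda$. By (a) and (d), $\Gamma\ge0$ on the curve $\beta^2=2\lambda_0\alpha$ for all $\alpha\ge\alpha_0$.

Now increase $\beta$ at fixed $\alpha$ until $\beta^2=2\lambda\alpha$. On this new curve, $\Gamma>0$ for all $\alpha\ge\alpha_0$ by (c). Also $R<0$ at $\alpha_0$ by (b), and $R>0$ for large $\alpha$ by (a). The analytic function $R$ therefore has an isolated zero beyond $\alpha_0$ at which it passes from negative to positive. ∎

## IV. Absence of spurious local minimizers

In this section we prove the first part of Theorem 1. By (5) and Proposition 1, it follows from the next statement.

**Proposition 2.** *Fix $\mathbb F$ and $\lambda$, and suppose that $\Gamma<0$ whenever $R=0$. Then the conclusion of Theorem 1, part 1, holds.*

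*Proof.* With probability at least $1-C/M$ we have $\|A\|\le2\sqrt M$, $\langle y^2\rangle\ge1$ and $\langle y^8\rangle\le C$. We may also assume that the component of $\langle yg\,a\rangle$ orthogonal to $x^\#$ has norm at most $1/8$, since given $g$ it is Gaussian with variance $\langle y^3\rangle/M$ per coordinate. Lemma 2 will be applied to finitely many functions.

*Step 1: Optimality conditions.* The origin is not a local minimizer, since $\mathcal J(tx^\#)\le(1-t^2)^2\mathcal J(0)$. Let $x\neq0$ be a local minimizer, with its global phase chosen so that $q=(x^\#)^*u\ge0$. Let $w$ be as in Lemma 1, and put $e=z-w=(\alpha W^2-\beta y)w$.

For any $h\in\mathbb F^N$ and $\theta\in\mathbb F^M$, the function
$$t\mapsto\frac{\langle|e+t(a^*h-\theta)|^2\rangle}{\|u+th\|^2}+\lambda\big\langle(y-\rho|w+t\theta|^2)^2\big\rangle$$
majorizes $\mathcal J(\sqrt\rho(u+th))$, with equality at $t=0$. It is smooth near $t=0$ and has a local minimum there. Its first derivative gives
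$$\operatorname{Re}\langle\bar e\,a^*h\rangle=\langle|e|^2\rangle\operatorname{Re}(u^*h).\tag{11}$$
The choices $h=u$ and $h=x^\#-qu$ yield
$$\langle|z|W-W^2\rangle=0,\qquad\operatorname{Re}\langle\bar e\,(g-qz)\rangle=0.\tag{12}$$
For $h=x^\#$, the coefficient of $t^2$, simplified by (11), gives
$$\Big\langle|g-\theta|^2-|e|^2+4q\operatorname{Re}(\bar e\theta)+(k-1)|\theta|^2+2\alpha(\operatorname{Re}\bar w\theta)^2\Big\rangle\ge0.\tag{13}$$

*Step 2: Large and small norms.* By (12), the derivation of (9) applies to empirical averages. Lemma 2 bounds $\langle\min(|z|,|g|)^2\rangle$ from below uniformly in $u$. Hence $\rho\le\rho_+$ for a constant $\rho_+$.

For small $\rho$, put $K=\rho^{-3/5}$ and $\theta=g1_{W\le K}$. By (12), $\langle W^2\rangle\le\langle|z|^2\rangle\le4$, so $\langle1_{W>K}\rangle\le4K^{-2}$. From (13) and Hölder's inequality, as $\rho\to0$,
$$\begin{aligned}\beta\big\langle1_{W\le K}(y^2+4qy\operatorname{Re}\bar wg)\big\rangle&\le\langle y1_{W>K}\rangle+\alpha\big\langle1_{W\le K}(4W^3|g|+3W^2y)\big\rangle\\&\le CK^{-7/4}+C\rho^2K^{3/2}=o(\rho).\end{aligned}$$
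On $\{W\le K\}$ we have $|e|\le\alpha K^3+\beta yK\le C\rho^{1/5}(1+y)$. In the average on the left we may therefore replace $w$ by $z$, and then remove the indicator, at a cost $o(1)$. This gives
$$\langle y^2\rangle+4q\operatorname{Re}\,u^*\langle yg\,a\rangle\le o(1).$$
The left side is at least $(1+4q^2)\langle y^2\rangle-\frac12\ge\frac12$. Hence $\rho\ge\rho_-$ for a constant $\rho_->0$.

*Step 3: A neighborhood of the signal.* Let $h=x-x^\#$ have norm at most a small constant $\varepsilon_0$. Note that $(x^\#)^*h$ is real. Put $\Delta=a^*h$, $\Delta_\parallel=\operatorname{Re}(\overline{\operatorname{ph}(g)}\Delta)$ and $\omega=\sqrt\rho\,W$. By (2),
$$\sqrt\rho\,e=\vartheta\,(|g+\Delta|-|g|)\operatorname{ph}(g+\Delta),\qquad\vartheta=\frac{\beta\omega(\omega+|g|)}{1+\beta\omega(\omega+|g|)} .$$
In particular $\sqrt\rho|e|\le|\Delta|$.

If $|\Delta|\le|g|/2$, then $\omega\ge|g|/2$ and $\vartheta\ge c\min(y,1)$. In that case both $|g+\Delta|-|g|$ and $\operatorname{Re}(\overline{\operatorname{ph}(g+\Delta)}\Delta)$ equal $\Delta_\parallel+O(|\Delta|^2/|g|)$. So in all cases
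$$\sqrt\rho\operatorname{Re}(\bar e\Delta)\ge c\min(y,1)\Delta_\parallel^2-C|\Delta|^2\min\Big(1,\frac{\varepsilon_0|\Delta|}{\|h\||g|}\Big).$$
The first term has mean at least $c'\|h\|^2$. The mean of the second, divided by $\|h\|^2$, tends to zero uniformly as $\varepsilon_0\to0$. Lemma 2, applied to $h/\|h\|$, and (11) now give $c''\|h\|^2\le C\|h\|^3$. Thus $h=0$ if $\varepsilon_0$ is small.

*Step 4: The remaining points.* Remove a small open neighborhood of $(q,\rho)=(1,1)$ from $[0,1]\times[\rho_-,\rho_+]$. We show that at each remaining point one of the conditions (12), (13) fails strictly in expectation. Compactness and Lemma 2 then finish the proof.

If $q=1$ and $\rho\ne1$, then $|z|=|g|$ and $|z|-W$ has the sign of $\rho-1$. The first condition in (12) fails.

If $0<q<1$, write $g=qz+\sqrt{1-q^2}\,\xi$ and integrate by parts in the Gaussian $\xi$. The second expression in (12) has mean $-c_{\mathbb F}(1-q^2)\mathbb E[g_\parallel\,\partial_yW]$, where $c_{\mathbb R}=2$ and $c_{\mathbb C}=1$. Given $|z|$ and $|g|$, the law of $g_\parallel$ is a symmetric law tilted by an increasing exponential, so its mean is positive. Since $\partial_yW>0$, this condition fails.

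If $q=0$ and $R\neq0$, the first condition in (12) fails. If $q=0$ and $R=0$, take
$$\theta=\operatorname{ph}(z)\big(g_\parallel\min(1/D,K)+\mathrm i\,g_\perp\min(1/k,K)\big).$$
The last two terms in (13) sum to $(D-1)\theta_\parallel^2+(k-1)\theta_\perp^2$, so the integrand has quadratic growth. Since $R=0$, we have $\mathbb E|e|^2=1-\mathbb E[|z|W]$. The mean of (13) therefore tends to $\Gamma<0$ as $K\to\infty$, and (13) fails for some finite $K$. ∎

## V. Spurious local minimizers above the threshold

In this section we prove the second part of Theorem 1. By Proposition 1, it follows from the next statement.

**Proposition 3.** *Let $\mathbb F=\mathbb R$. If $L$ has a strict local minimizer $\rho_0$ with $\Gamma_0:=\Gamma(\rho_0)>0$, then the conclusion of Theorem 1, part 2, holds.*

The proof minimizes $\mathcal J$ over a thin slab around $(x^\#)^\perp$, with a small penalty on departures from a reference sign pattern. The penalty is too weak to create minimizers of its own, but strong enough to keep the minimizer inside the slab. Varying the reference pattern then produces many minimizers.

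### A. Setup

Let $x^\#$ be the first coordinate vector. Write $a_m=(g_m,b_m)$, and let $B$ have rows $b_m^{\mathsf T}$. We use the coordinates
$$u=(\sin t,\ v\cos t),\qquad\|v\|=1,\qquad z=b^{\mathsf T}v,\qquad z^t=a^{\mathsf T}u=z\cos t+g\sin t.$$

Let $y_c=1/(2\lambda\rho_0)$. For a small constant $p>0$ define
$$I=\{\rho:|1/\beta-y_c|\le p/2\},\qquad S=\{m:y_m>y_c+p\},\qquad U=\{m:|y_m-y_c|\le p\}.$$
For $\rho\in I$, the rows in $S$ have $j^2\ge cy$, and the rows outside $S\cup U$ have $j=0$. All rows outside $U$ have $D\ge|1-\beta y|\ge c(1+y)$. Constants $C,c$ may depend on $\lambda$ and $p$, while $C_\lambda$ does not depend on $p$. Put
$$\delta=N/M,\qquad t_0=\frac\delta{\log(1/\delta)},\qquad d_0=\delta^{3/4},\qquad\kappa=c_1\delta,\qquad\eta=c_2t_0 .$$
The *slab* is the set where $|t|\le t_0$ and $\rho\in I$.

We choose $p$ small, then $c_1$ and $c_2$ small, then $\delta$ small, and finally $N$ large. The symbol $o(1)$ refers to the last two choices. The upper bound on $M$ gives
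$$\log M/\sqrt M=o(t_0).\tag{14}$$
All statements below hold with probability tending to one. In particular, we assume that $N/2\le\|b_m\|^2\le2N$ and $y_m\le3\log M$ for all $m$, that $\langle y^2\rangle\le4$, and that $A$ and the matrices $B',B_1,B_2$ below have norm at most $2\sqrt M$.

Let $H(B)=\min_{v,\rho\in I}\langle\ell(z)\rangle$. Suppose $\tilde B$ arises by replacing $b_m$ with $b_m\cos\gamma+b_m'\sin\gamma$ on a set of rows determined by $y$, where the $b_m'$ are independent Gaussians. Then
$$\mathbb E\big(H(\tilde B)-H(B)\big)^2\le C\gamma^2/M.\tag{15}$$
Indeed, $\sqrt{MH}$ is $1$-Lipschitz in $B$, so $\mathbb E\|\nabla H\|_F^2\le4\mathbb EH/M\le C/M$. Along the rotation, the velocity is Gaussian and independent of the position, and integration gives (15). This is the Maurey–Pisier argument [16].

To define the reference pattern, take an independent copy $B'$ of $B$ and put
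$$B_1=B\cos\eta+B'\sin\eta,\qquad B_2=B'\cos\eta-B\sin\eta .$$
These are independent Gaussian matrices. Let $(v_1,\rho_1)$ attain $H(B_1)$, chosen measurably from $(B_1,y)$. Put $\zeta=B_1v_1$ and $\xi=B_2v_1$. The vector $\xi$ is standard Gaussian and independent of $(B_1,y)$. Finally, define
$$\sigma_m=\operatorname{ph}(\zeta_m)1_{m\in S},\qquad\phi(x)=\langle y\,1_{\sigma z^t<0}\rangle .$$

### B. A penalized problem

Over $x$ in the slab and $w\in\mathbb R^M$ we minimize
$$\Phi(x,w)=\big\langle(z^t-w)^2+\lambda(y-\rho w^2)^2\big\rangle+\kappa\langle y\,1_{\sigma w<0}\rangle .$$
This function is lower semicontinuous and coercive in $w$, so a minimizer exists.

**Lemma 4.** *Every minimizer $(x,w)$ of $\Phi$ has $z_m^t\ne0$ for $m\in S$, and*
$$\mathcal J(x)+\kappa\phi(x)=\Phi(x,w)\le H(B)+\tfrac14\Gamma_0t_0^2.\tag{16}$$
*If $x$ is interior to the slab, it is a local minimizer of $\mathcal J$.*

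*Proof.* For the upper bound, evaluate $\Phi$ at $t=0$, $(v_1,\rho_1)$ and the optimal $w^1$ for $B_1$. The penalty vanishes, and $Bv_1=\zeta\cos\eta-\xi\sin\eta$. So
$$\min\Phi\le H(B_1)-2\sin\eta\,\langle(\zeta-w^1)\xi\rangle+C\eta^2 .$$
The middle term and, by (15), the difference $H(B_1)-H(B)$ are of order $\eta/\sqrt M=o(t_0^2)$ in probability. The bound follows for small $c_2$.

Next we show that $z_m^tw_m>0$ for $m\in S$. Suppose not, and drop the index $m$. Up to a constant, the unpenalized cost of this row is
$$f(w)=\frac\alpha2(w^2-j^2)^2-2z^tw .$$
Optimality gives $f(w)\le f(w')+\kappa y$ for every $w'$. Taking $w'=j\operatorname{ph}(z^t)$ shows that $w^2\ge j^2/2\ge cy$. Taking $w'=-w$ shows that $4|z^tw|\le\kappa y$, and hence $(b^{\mathsf T}v)^2\le Cy\le N/4$.

Replace $w$ by $-w$ in this one row. This raises $\Phi$ by at most $\kappa y/M$. The gradient of $\Phi$ in $v$ along the sphere was zero, and now has squared norm
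$$\frac{16w^2\cos^2t}{M^2}\big(\|b\|^2-(b^{\mathsf T}v)^2\big)\ge\frac{c\,y\,\delta}M .$$
Second derivatives along great circles are at most $C$, since $\|A\|\le2\sqrt M$ and $\Phi\le C$. A gradient step in $v$ thus lowers $\Phi$ by at least $c'y\delta/M$, and leaves the penalty unchanged. For $c_1<c'$ this contradicts minimality.

For $m\in S$ the penalty is constant on the half-line containing $w_m$, and this half-line also contains the minimizer of $f$. So every $w_m$ is optimal in (1), which gives the equality in (16). Finally, $\mathcal J+\kappa\phi\ge\min\Phi$ near an interior $x$, and $\phi$ is constant there. ∎

### C. Confinement to the slab

**Lemma 5.** *Throughout the slab, $\|v-v_1\|\le d_0+C\phi(x)$.*

*Proof.* Let $b^1$ denote a row of $B_1$. The events $\{y>y_c+p,\ (a^{\mathsf T}u)(v'^{\mathsf T}b^1)<0\}$, indexed by unit vectors $u$ and $v'$, form a class of VC dimension $O(N)$. By the relative deviation inequality [17, Thm. 5.1], with probability at least $1-\exp(-N)$, every event in such a class has probability at most twice its empirical frequency plus $C\delta\log(1/\delta)$.

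Given $g$, the sign condition reads $(z+g\tan t)(v'^{\mathsf T}b^1)<0$. The Gaussians $z$ and $v'^{\mathsf T}b^1$ have correlation $\cos\eta\,v^{\mathsf T}v'$. If this correlation is nonnegative, the probability is smallest at zero shift, where it is at least $\arccos(v^{\mathsf T}v')/\pi$. Otherwise the probability is at least $1/2$. In both cases it is at least $\|v-v'\|/4$. Take $v'=v_1$. ∎

**Lemma 6.** *Throughout the slab,*
$$\mathcal J(x)\ge H(B)+\tfrac34\Gamma_0t^2-\tfrac14\Gamma_0t_0^2-\tfrac12\kappa\,\phi(x).\tag{17}$$

The proof is in Appendix C. By (16) and (17), a minimizer of $\Phi$ satisfies
$$t^2\le\tfrac23t_0^2,\qquad\phi(x)\le\phi_0:=\Gamma_0t_0^2/\kappa\le Ct_0/\log(1/\delta).\tag{18}$$

By Lemma 2, $\mathcal J=L(\rho)+o(1)$ on the slab, and $H(B)\le L(\rho_0)+o(1)$. Since $L>L(\rho_0)$ at the endpoints of $I$, (16) also excludes these endpoints. The minimizer is therefore interior, and by Lemma 4 it is a local minimizer of $\mathcal J$. Every point of the slab has $\mathcal J\ge L(\rho_0)/2>0$ and $|u^{\mathsf T}x^\#|\le\delta$.

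### D. Counting

*Proof of Proposition 3.* Consider the local minimizers of $\mathcal J$ in the open slab with $a_m^{\mathsf T}x\neq0$ for all $m\in S$. Let $\mathcal P$ be the set of their patterns $s=(\operatorname{sign}(a_m^{\mathsf T}x)1_{m\in S})_m$. For each $s\in\mathcal P$ choose one such minimizer, with direction coordinate $v_s$. These objects depend only on $A$, so they are independent of $B'$.

By (18) and Lemma 5, some $s\in\mathcal P$ differs from $\sigma$ in at most $n=\lceil\phi_0M/y_c\rceil$ entries and has $\|v_s-v_1\|\le2d_0$. On the other hand, the reference pattern is correlated with $B'=B_1\sin\eta+B_2\cos\eta$. By Lemma 2 and (14),
$$\sigma^{\mathsf T}B'v_1=\sin\eta\sum_{m\in S}|\zeta_m|+\cos\eta\ \sigma^{\mathsf T}\xi\ge c_3\eta M.\tag{19}$$

Suppose that $\log|\mathcal P|\le(c_3\eta/4)^2M$, and condition on $A$. With $\Delta=\sigma-s$ and $h=v_1-v_s$,
$$\sigma^{\mathsf T}B'v_1=s^{\mathsf T}B'v_s+s^{\mathsf T}B'h+\Delta^{\mathsf T}B'v_s+\Delta^{\mathsf T}B'h .$$
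Apply Gaussian tail bounds, with a union bound over $s\in\mathcal P$ and over the at most $(CM/n)^n$ possible vectors $\Delta$. With probability tending to one,
$$\begin{aligned}
|s^{\mathsf T}B'v_s|&\le c_3\eta M/2,\\
|s^{\mathsf T}B'h|&\le2d_0\|B'^{\mathsf T}s\|\le4d_0\sqrt\delta\,M,\\
|\Delta^{\mathsf T}B'v_s|&\le C\big(\phi_0\sqrt{\log(1/\phi_0)}+\eta\sqrt{\phi_0}\big)M,\\
|\Delta^{\mathsf T}B'h|&\le2d_0\|\Delta\|\|B'\|\le Cd_0\sqrt{\phi_0}\,M .
\end{aligned}$$
The last three bounds are $o(\eta M)$, which contradicts (19). Hence, with probability tending to one,
$$\log|\mathcal P|>(c_3\eta/4)^2M=\frac{cN^2}{M\log^2(M/N)} .\qquad∎$$

## VI. Conclusion

The weight ratio of real TLS phase retrieval decides whether the objective has spurious local minimizers. The loss has kinks for every $\lambda>0$, and the expected objective always curves downward towards the signal at its critical points orthogonal to it. Neither fact alone determines the landscape. Spurious minimizers appear when the kinks carry all of that downward curvature, which happens at $\lambda_*$ for real data and never for complex data.

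The spurious minimizers are fixed points of the alternating algorithm of [1]. They are almost orthogonal to the signal, so they do not conflict with the success of that algorithm from a spectral initialization. We make no claim about the size of their basins.

Our proofs do not cover $\lambda=\lambda_*$, ratios that grow with $N$, or data with errors. Above the threshold they also leave open the range $M>N^2/\log^5N$ and the exact exponential rate of the count.

## Appendix A: Proof of Lemma 2

If $f$ is Lipschitz with compact support, apply Hoeffding's inequality on a net of size $\exp(CN)$ and extend using $\|A\|\le2\sqrt M$. For $F=1+|z|^2+|g|^2$, the claim follows from the concentration of $A^*A/M$ around $I_N$.

For general $f$, note that $z$ and $g$ are each standard Gaussian for every $u$. So there is a Lipschitz cutoff $0\le\chi\le1$, compactly supported in $\mathcal O$, with $\mathbb E[F(1-\chi)]\le\varepsilon$ for all $u$. The function $f\chi$ is a uniform limit of compactly supported Lipschitz functions. Moreover $|f-f\chi|\le C(F-F\chi)$, and the first two cases apply to the right side. The same approximation proves the continuity claim. ∎

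## Appendix B: Bounds on the threshold

*Upper bound.* Take $\beta=1/2$. By Lemma 3(a), $R=0$ for some $\alpha\ge1/6$, and there $\lambda=1/(8\alpha)\le3/4$. By Minkowski's inequality, the first term of $\mu$ in (10) has mean
$$\mathbb E\big[y\sqrt{(Y-1)_+}\big]=\frac{2}{\mathrm e\sqrt\pi}\int_0^\infty\sqrt{s+s^2}\,\mathrm e^{-s}ds\ge\frac2{\mathrm e\sqrt\pi}\sqrt{1+\frac\pi4}>0.55 .$$
By (7) and Jensen's inequality, the subtracted term has mean at most
$$\tfrac13\big(\tilde{\mathbb E}Z^{-1}\big)^{1/3}=\tfrac13\big(\pi/(2\alpha)\big)^{1/6}\le\tfrac13(3\pi)^{1/6}<0.49 .$$
So $\Gamma>0$ at this point, and $\lambda_*\le3/4$.

*Positivity.* Suppose $R=0$ and $\Gamma\ge0$. By (3),
$$V:=\mathbb EW^2=\mathbb E[|z|W]\le1,\qquad\nu:=\rho\,\mathbb E[yW^2]=\rho^2\,\mathbb EW^4\le3 .$$
By Cauchy–Schwarz and (4),
$$1\le\mathbb E[y/D]\,\mathbb E[yD]\le V\big(1+3\beta(\nu-1)\big).$$
Hence $\nu\ge1$. Since $\rho V\le\sqrt\nu$, we also get
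$$\mathbb E(|z|-W)^2=1-V\le6\lambda\rho V(\nu-1)\le12\sqrt3\,\lambda .$$

If $\lambda\to0$ along such points, then $W\to|z|$ in $L^2$. Also $W$ is bounded in $L^4$, because $\rho\ge1/3$. So $\mathbb E[yW^2]\to1$ and $\liminf\mathbb EW^4\ge3$. Then $\nu=(\mathbb E[yW^2])^2/\mathbb EW^4$ has upper limit at most $1/3$, which contradicts $\nu\ge1$. ∎

## Appendix C: Proof of Lemma 6

Let $\mathcal F$ be the $\sigma$-field generated by $B$, $B'$ and $y$. The signs $\epsilon_m=\operatorname{sign}g_m$ are independent, uniform, and independent of $\mathcal F$. We use two standard facts [16], [18].

- *Convex concentration.* A convex or concave $\Lambda$-Lipschitz function on $[-1,1]^M$, evaluated at $\epsilon$, deviates from its mean by more than $s\Lambda$ with probability at most $C\exp(-cs^2)$.
- *Contraction.* If the $\psi_m$ are $\Lambda$-Lipschitz and vanish at $0$, then $\mathbb E\sup_{\tau\in T}|\sum\epsilon_m\psi_m(\tau_m)|\le2\Lambda\,\mathbb E\sup_{\tau\in T}|\sum\epsilon_m\tau_m|$ for every bounded $T\subset\mathbb R^M$.

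*Step 1: Rows outside $U$.* Write $\ell=\ell^c-2j|z|$ and $w^c=(W-j)\operatorname{sign}z$. On these rows $\ell^c$ is twice continuously differentiable, with $(\ell^c)'=2(z-w^c)$ and bounded $(\ell^c)''=2(1-1/D)$. For the kink, on $S$,
$$|z^t|\le|z|\cos t+\sigma g\sin t+2|t||g|\,1_{\sigma z^t<0},\qquad j|g|\le Cy .$$

Expand $\langle1_{U^c}\ell^c(z^t)\rangle$ to second order in $t$, with Lagrange remainder, and add the kink term. By Lemma 2, including its continuity claim, the total coefficient of $t^2$ is
$$\mathbb E\big[1_{U^c}(y-y/D-z^2+|z|W)\big]+o(1)\ge\Gamma(\rho)-C_\lambda p-o(1)\ge\tfrac34\Gamma_0 .$$
Therefore
$$\langle1_{U^c}\ell(z^t)\rangle\ge\langle1_{U^c}\ell(z)\rangle+tX+\tfrac34\Gamma_0t^2-Ct_0\phi,\tag{20}$$
where $X(v,\rho)=2\langle1_{U^c}\,g\,(z-w^c(z)-j\sigma)\rangle$.

*Step 2: The linear term.* Fix $\rho$, condition on $\mathcal F$, and let $X_0(\rho)=\sup\{|X(v,\rho)|:\|v-v_1\|\le2d_0\}$. Since $y_m\le3\log M$, this is a convex function of $\epsilon$ with Lipschitz constant $C\sqrt{\log M/M}$. The mean of $|X(v_1,\rho)|$ obeys the same bound. Contraction with $\tau_m=|g_m|b_m^{\mathsf T}(v-v_1)$ gives
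$$\mathbb E\Big[\sup_{\|v-v_1\|\le2d_0}|X(v,\rho)-X(v_1,\rho)|\ \Big|\ \mathcal F\Big]\le Cd_0\Big(\frac{\langle y\|b\|^2\rangle}M\Big)^{1/2}\le Cd_0\sqrt\delta .$$

Outside $U$ we have $|\partial_\rho W|=2\lambda W|y-2\rho W^2|/D\le CW$, and likewise for $j$. Hence $X$ is $C$-Lipschitz in $(v,\rho)$. Convex concentration on a grid of $M$ values of $\rho$, together with (14), gives
$$\sup_{\rho\in I}X_0(\rho)\le Cd_0\sqrt\delta+C\log M/\sqrt M=o(t_0).$$
If $\|v-v_1\|>2d_0$, then $\|v-v_1\|\le C\phi$ by Lemma 5. So throughout the slab
$$|X|\le o(t_0)+C\phi.\tag{21}$$

*Step 3: Rows in $U$.* Here $1/D$ is unbounded, so we replace Taylor's formula by a comparison. For a matrix $P$ whose rows vanish outside $U$, let
$$\Psi(P)=\min_{v,\,\rho\in I}\big\langle\ell(z+Pv)-(Pv)^2\big\rangle .$$
By Lemma 1, $\Psi$ is concave. With $P_t=t\,(1_Ug)v_1^{\mathsf T}$, we claim that
$$\Psi(P_t)\ge H(B)-C_\lambda p\,t_0^2\qquad\text{for all }|t|\le t_0.\tag{22}$$
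By concavity and symmetry it suffices to treat $t=t_0$.

Let $G$ have independent standard Gaussian rows on $U$ and zero rows elsewhere, and put $\gamma=t_0\sqrt{\pi(y_c+p)/2}$. Given $\mathcal F$, couple the signs with $G$ as follows. Independently for each $m\in U$, let $\epsilon_m$ agree with the sign of $(Gv_1)_m$ with probability $\frac12+\frac12|g_m|/\sqrt{y_c+p}$. Then $\mathbb E[\gamma G\mid\mathcal F,\epsilon]=P_{t_0}$, and Jensen's inequality gives
$$\mathbb E[\Psi(P_{t_0})\mid\mathcal F]\ge\mathbb E[\Psi(\gamma G)\mid\mathcal F].$$

Let $\tilde B$ equal $(B+\gamma G)/\sqrt{1+\gamma^2}$ on the rows in $U$, and $B$ elsewhere. Let $B_U$ be the submatrix of $B$ with rows in $U$. Since $|\ell'(z)|\le C_\lambda(|z|+|g|)$,
$$\Psi(\gamma G)\ge H(\tilde B)-C_\lambda\gamma^2\big(\|G\|^2+\|B_U\|^2+|U|\big)/M .$$
We have $|U|\le C_\lambda pM$ and $N\le pM$, so the subtracted term has conditional mean at most $C_\lambda pt_0^2$.

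By (15), $\mathbb E[H(\tilde B)\mid\mathcal F]-H(B)$ is of order $t_0/\sqrt M$ in probability. The deviation of $\Psi(P_{t_0})$ from its conditional mean has the same order, because it is a concave function of $\epsilon$ with Lipschitz constant $Ct_0/\sqrt M$. By (14), this proves (22).

*Step 4: Combination.* On $U$,
$$|z^t-z-P_tv|\le t^2(|z|+|g|)+|t||g|\,\|v-v_1\|^2 .$$
Also $\langle1_U(z^2+y)\rangle\le C_\lambda p$, and $\|v-v_1\|^2\le o(t_0)+C\phi$ by Lemma 5. Hence
$$\langle1_U\ell(z^t)\rangle\ge\langle1_U\ell(z+P_tv)\rangle-C_\lambda pt_0^2-o(t_0^2)-Ct_0\phi .$$
Adding (20) and using (21) and (22), we obtain
$$\mathcal J(x)\ge H(B)+\tfrac34\Gamma_0t^2-(C_\lambda p+o(1))\,t_0^2-Ct_0\phi .$$
This implies (17), because $p$ is small and $t_0=o(\kappa)$. ∎

## References

[1] S. Gupta and I. Dokmanić, "Total least squares phase retrieval," arXiv:2102.00927, 2021.

[2] G. H. Golub and C. F. Van Loan, "An analysis of the total least squares problem," *SIAM J. Numer. Anal.*, vol. 17, 1980.

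[3] P. T. Boggs, R. H. Byrd, and R. B. Schnabel, "A stable and efficient algorithm for nonlinear orthogonal distance regression," *SIAM J. Sci. Stat. Comput.*, vol. 8, 1987.

[4] J. Sun, Q. Qu, and J. Wright, "A geometric analysis of phase retrieval," *Found. Comput. Math.*, vol. 18, 2018.

[5] J.-F. Cai, M. Huang, D. Li, and Y. Wang, "Nearly optimal bounds for the global geometric landscape of phase retrieval," *Inverse Problems*, vol. 39, 2023.

[6] J.-F. Cai, M. Huang, D. Li, and Y. Wang, "The global landscape of phase retrieval I: Perturbed amplitude models" and "II: Quotient intensity models," *Ann. Appl. Math.*, 2021–2022.

[7] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, 2018.

[8] I. Waldspurger, "Phase retrieval with random Gaussian sensing vectors by alternating projections," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

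[9] A. D. McRae, "Phase retrieval via overparametrized nonconvex optimization: nonsmooth amplitude loss landscapes," arXiv:2511.19045, 2025.

[10] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384, 2026.

[11] A. Maillard, T. Bonnaire, and G. Biroli, "Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval," arXiv:2602.17779, 2026.

[12] S. Karlin, *Total Positivity*. Stanford Univ. Press, 1968.

[13] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, vol. 47, 1974.

[14] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," in *Proc. AISTATS*, 2010.

[15] S. Chatterjee, *Superconcentration and Related Topics*. Springer, 2014.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

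[17] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
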